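\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypo}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Stable Chattering of Arbitrarily High Order for Multi-Input Generalized $L^1$ Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control-affine problems with bounded inputs, fixed endpoints and final time, and running cost $\varphi+\sum_\alpha|u_\alpha\psi_\alpha|$, where the weights $\psi_\alpha$ depend on the state and may vanish.
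Let $k\ge1$, and let both the dimension and the number of inputs be at least $4k+1$.
We exhibit a nonempty $C^2$-open set of such problems in which optimal controls exist and every one of them has a \emph{Fuller time of order at least $k$}, that is, a $k$-fold iterated accumulation of discontinuities.
The dynamics, the cost, the endpoints and the final time may all be perturbed.
On the same set, for small $\eta$, every admissible control whose cost is within $\eta$ of the minimum has total variation at least $c\,(\log(1/\eta))^k$.

\medskip\noindent
\textbf{Keywords} Optimal control, sparse control, Fuller phenomenon, structural stability

\noindent
\textbf{Mathematics Subject Classification} 49K15, 49K40, 49N60
\end{abstract}

\section{Introduction}

Running costs proportional to the absolute value of the control arise when one minimizes fuel consumption \cite{CCC} or the absolute work of a limb \cite{Berret}. In the second case the cost has the form $\sum_\alpha|u_\alpha\psi_\alpha|$, where $u_\alpha$ is a torque and the weight $\psi_\alpha$ is a joint velocity. Following \cite{CP1}, we speak of \emph{generalized $L^1$ problems} when the weights are arbitrary functions of the state.

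Chittaro and Poggiolini found sufficient optimality conditions for such problems with one input, first for bang-zero-bang extremals \cite{CP1} and then in the presence of a singular arc \cite{CP2}. Related conditions are given in \cite{CCC,VM,ABM,AM}. All of them concern candidates made of finitely many arcs, and in \cite{CP1,CP2} the weight vanishes only at finitely many times. One would like to know whether minimizers have this structure, at least after a small perturbation of the data. If they do not, one would like to know how complicated they can be in a stable way.

For smooth costs this question has a long history; see \cite{Agr}. Fuller \cite{Fuller} found an optimal control with infinitely many switchings. Kupka \cite{Kupka} showed that chattering \emph{extremals} survive perturbations of the system in high dimension, and Zelikin and Borisov \cite{ZB} proved optimality for perturbations of Fuller's problem that are small with respect to suitable dilations. Any measurable control is time-optimal for some smooth system \cite{Suss}. For generic systems, however, Boarotto and Sigalotti \cite{BS} proved that accumulations of switchings can be iterated at most $(n-1)^2$ times, in the single-input minimum time problem in dimension $n$. A bound for an even number of inputs in a ball is given in \cite{BCS}. The last two papers measure the worst stable behavior by the number of iterations, called the \emph{order} of the Fuller times, and bound it from above. We know of no published example in which optimal chattering of order two or more survives all small perturbations of the data.

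We prove that, for generalized $L^1$ problems with several inputs, stable chattering occurs with arbitrarily high order. If the dimension and the number of inputs are at least $4k+1$, there is a nonempty open set of problems in which \emph{every} optimal control has a Fuller time of order at least $k$ (Theorem~\ref{th:main}). On this set, no sufficient condition that assumes finitely many arcs can identify a global minimizer. The order also affects approximation, a question studied in \cite{CGPT}: on this set, an admissible piecewise constant control with $N\ge1$ jumps exceeds the optimal cost by at least $\exp(-CN^{1/k})$. Our mechanism needs several vanishing weights, so it says nothing about the single-input case or about minimum time problems.

The open set is a neighborhood of an explicit problem with linear dynamics and affine weights. Its trajectories of zero cost slide on the zero sets of the weights along a polygonal spiral, and each turn sets off a smaller spiral in other variables. The spiral is of the kind found by Bernard and El Kharroubi \cite{BEK} for the Skorokhod problem. Nested accumulations in systems with piecewise constant derivatives were used by Asarin and Maler \cite{AsM}. We have to force this nesting on all minimizers of all nearby problems, which need not have any admissible trajectory of zero cost. We do so by a blow-up argument in the style of the regularity theory for variational problems, combined with the nonsmooth Maximum Principle.

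\medskip
Section~\ref{sec:problem} introduces the problem, the reference data and their motions of zero cost. Section~\ref{sec:ham} contains the Maximum Principle and a sliding property of minimizers. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:example} shows on an example that its conclusions are sharp for the reference problem. The elementary analysis of the reference system is carried out in the Appendices.

\section{Statement of the Problem and Assumptions}\label{sec:problem}

\subsection{Notations}

Given a set of indices $S$, we write $x_S$ for the corresponding subvector of $x$ and $B_{SS}$ for the corresponding principal submatrix of $B$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and the indices $1,2,3$ are read cyclically. The measure of $W\subset\R$ is $|W|$, and $\|v\|_1=\sum_\alpha\int|v_\alpha|\,dt$. We often use the fact that the derivative of a Lipschitz function vanishes a.e.\ on its zero set.

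The \emph{rescaling} of a curve $y$ by $(s_0,\rho)$, $\rho\neq0$, is the curve $s\mapsto y(s_0+\rho s)/\rho$. A control $v$ is rescaled to $v(s_0+\rho s)$. We stress that $\rho$ may be negative.

\subsection{Statement of the Problem}

We consider the following problem on $\R^n$:
\begin{subequations}\label{eq:problem}
\begin{align}
&\text{minimize } J(u)=\int_0^T\Big(\varphi(t,\xi(t))+\sum_{\alpha=1}^m|u_\alpha(t)\psi_\alpha(\xi(t))|\Big)dt\quad\text{subject to}\\
&\dot\xi=f_0(\xi)+\sum_{\alpha=1}^m u_\alpha f_\alpha(\xi),\qquad \xi(0)=q_0,\quad \xi(T)=q_f,\\
&|u_\alpha(t)|\le\Lambda\quad\text{a.e.},\qquad \alpha=1,\dots,m.
\end{align}
\end{subequations}
A measurable control satisfying the constraints is \emph{admissible}. The data $f_\alpha,\psi_\alpha,\varphi$ are of class $C^2$. We give the set of problems the topology of convergence of $(q_0,q_f,T)$ and of $C^2$ convergence of $f_\alpha,\psi_\alpha,\varphi$ on compact sets.

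The value of $\Lambda>0$ is immaterial: it becomes $1$ if we replace $u_\alpha,f_\alpha,\psi_\alpha$ by $u_\alpha/\Lambda,\Lambda f_\alpha,\Lambda\psi_\alpha$ for $\alpha\ge1$. The problem of \cite{CP1} is the case $m=1$, $\varphi=0$.

\begin{definition}
Given a control $u$, let $\Sigma^{(0)}(u)$ be the set of times having no neighborhood on which $u$ is a.e.\ equal to a continuous function. Let $\Sigma^{(j+1)}(u)$ be the set of accumulation points of $\Sigma^{(j)}(u)$. A point of $\Sigma^{(k)}(u)$ is a \emph{Fuller time of order at least $k$}.
\end{definition}

In \cite{BS} the starting point is the set of times where the control is not smooth. Using discontinuities only makes our conclusion stronger.

\subsection{Assumptions}

Fix $k\ge1$ and $n,m\ge4k+1$, and set
\[
\Lambda=1.001,\qquad \omega=0.01 .
\]
Write the state as $q=(x,z)\in\R^{4k}\times\R^{n-4k}$. We identify $\cI=\{1,\dots,4k\}$ with the set of pairs $(j,i)$, $1\le j\le k$, $0\le i\le3$, and we write $x^j_i$, $u^j_i$ for the corresponding components. We call $x^j=(x^j_1,x^j_2,x^j_3)$ the $j$-th \emph{block} and $x^j_0$ its \emph{guard}, and we put $x^{<j}=(x^1,\dots,x^{j-1})$.

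Let $\kappa_j=u^{j+1}_3$ for $j<k$, and $\kappa_k=0$. The \emph{reference system} is
\begin{equation}\label{eq:ref}
\begin{aligned}
\dot x^j_1&=2-2u^j_1-u^j_2-4u^j_3,\\
\dot x^j_2&=2-4u^j_1-2u^j_2-u^j_3+(2+\omega)\kappa_j,\\
\dot x^j_3&=2-u^j_1-4u^j_2-2u^j_3-(1-\omega)\kappa_j,\\
\dot x^j_0&=2u^j_1+u^j_2+u^j_3-\kappa_j+5u^j_0-6,
\end{aligned}
\qquad j=1,\dots,k,
\end{equation}
which we abbreviate as $\dot x=a+Bu_\cI$, together with
\begin{equation}\label{eq:z}
\dot z_l=-l z_l+\sum_{\alpha>4k}u_\alpha,\qquad l=1,\dots,n-4k .
\end{equation}
The only purpose of \eqref{eq:z} is to allow arbitrary $n$ and $m$.

Let $P=(0,8,8)$, and let $P^j$ be the vector whose $j$-th block is $P$ and whose other components vanish. Fix $\wh T\ge19$ so large that
\begin{equation}\label{eq:T}
|\chi(s)|\le\tfrac14\max_{[0,1]}|\chi|\qquad\text{for all } s\ge\wh T-18,\quad \chi\in\operatorname{span}\{e^{-s},\dots,e^{-(n-4k)s}\}.
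\end{equation}
This is possible because all norms on this span are equivalent. The \emph{reference problem} has dynamics \eqref{eq:ref}--\eqref{eq:z} and
\[
\psi_\alpha=x_\alpha\ \ (\alpha\in\cI),\qquad \psi_\alpha=1\ \ (\alpha>4k),\qquad \varphi=0,\qquad q_0=(P^k,0),\quad q_f=0,\quad T=\wh T .
\]
Our only assumption is closeness to this problem, measured by a parameter $\ep>0$.

\begin{hypo}\label{hyp}
$T=\wh T$, and $\psi_\alpha=x_\alpha$ for $\alpha\in\cI$. The endpoints are within $\ep$ of the reference ones. The data $f_\alpha,\psi_\alpha,\varphi$ and their first derivatives in $q$ are everywhere within $\ep$ of the reference ones.
\end{hypo}

\begin{remark}\label{rem:normal}
Given $\ep$, every problem in a small enough neighborhood of the reference one reduces to a problem satisfying Assumption~\ref{hyp}.
First, a linear change of time gives $T=\wh T$.
Next, all trajectories issuing from $q_0$ stay in a fixed compact subset of the interior of a large closed ball $\cB$. By a cut-off we may therefore assume that the data equal the reference ones outside $\cB$.
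Finally, $q\mapsto(\psi_1(q),\dots,\psi_{4k}(q),z)$ is a diffeomorphism $C^2$-close to the identity, and we use it as a system of coordinates.
These operations preserve the cost and the total variation of each control, and the order of its Fuller times.
\end{remark}

From now on, the constants $C$ and those implicit in $O(\cdot)$ depend only on $k,n,m,\wh T$.

\subsection{Costless Motions}

For $S\subset\cI$, the \emph{$S$-system} is
\[
\dot y=a_S+B_{SS}v,\qquad y\in\R^S,\quad v\in[-\Lambda,\Lambda]^S .
\]
We set $v_\alpha=0$ for $\alpha\notin S$, and $\kappa_l=v^{l+1}_3$, $\kappa_k=0$. A solution is a \emph{costless motion} if $v_\alpha y_\alpha=0$ a.e.\ for all $\alpha\in S$. Rescalings of costless motions are costless motions.

\begin{definition}
A set $S\subset\cI$ has \emph{level} $j\in\{0,\dots,k\}$ if it consists of the indices of all the guards, those of the blocks $1,\dots,j$ and, for each $l>j$, exactly one of $(l,1)$, $(l,2)$. The coordinates of $\R^S$ outside the blocks $1,\dots,j$ are called \emph{auxiliary}.
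\end{definition}

The letter $S$ will always denote such a set. Put
\[
g_1=(0,-2,1),\qquad g_2=(1,0,-2),\qquad g_3=(-2,1,0),\qquad r=(0,\omega,\omega).
\]
The following lemma is proved in Appendix~\ref{app:modes}.

\begin{lemma}\label{lem:modes}
Let $S$ have level $j$, and let $(y,v)$ be a costless motion.
\begin{enumerate}[(a)]
\item An auxiliary coordinate vanishes identically if it vanishes at both ends of the time interval, or if it is defined and bounded on $\R$.
\item Suppose that the auxiliary coordinates vanish identically. At a.e.\ time, each block $l\le j$ has $\kappa_l\in\{0\}\cup[\frac15,\frac27]\cup\{1\}$ and is in one of the following modes:
\begin{itemize}
\item \emph{mode $1$:} $y^l_1$ is its only zero coordinate, $v^l=e_1$, and $\dot y^l=(1-\kappa_l)g_1+\kappa_l r$;
\item \emph{mode $i\in\{2,3\}$:} $y^l_i$ is its only zero coordinate, $\kappa_l=0$, $v^l=e_i$, and $\dot y^l=g_i$;
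\item \emph{rest:} $y^l=0$, $\kappa_l\ne1$, and $v^l_3\in[\frac15,\frac27]$.
\end{itemize}
Moreover, if $Z=\{\alpha\in S: y_\alpha=0\}$, then $v_Z\in[\frac15,1]^Z$ and $B_{ZZ}$ is invertible.
\item Conversely, any choice of modes that respects the above conditions on the $\kappa_l$ is realized by a control value that keeps the auxiliary coordinates at zero.
\end{enumerate}
\end{lemma}

In particular, $y\equiv0$ is a costless motion, its control $\bar v^S$ belongs to $[\frac15,1]^S$, and $B_{SS}$ is invertible. Notice also that $\kappa_l=1$ exactly when $l<j$ and block $l+1$ is in mode $3$. Block $l$ then cannot rest, and must move with velocity $r$.

For $p\le j$, let $\tau_p$ be the sum of the $3p$ coordinates of the blocks $1,\dots,p$. In the situation of Lemma~\ref{lem:modes}(b), a.e.\ we have
\begin{equation}\label{eq:clock}
\dot\tau_p\le2\omega,\qquad\text{and}\qquad \dot\tau_p\le-\tfrac12\quad\text{if }\kappa_p\ne1\text{ and }(y^1,\dots,y^p)\neq0 .
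\end{equation}
Indeed, a block at rest contributes $0$ to $\dot\tau_p$, and a nonzero block with $\kappa_l\neq1$ contributes at most $-\frac57+2\omega$. A block with $\kappa_l=1$ contributes $2\omega$; if $l<p$, we pair it with block $l+1$, which is in mode $3$ and contributes $-1$.

\begin{lemma}\label{lem:isolated}
The only costless motion that is defined and bounded on $\R$ is $y\equiv0$.
\end{lemma}

\begin{proof}
The auxiliary coordinates vanish, which settles the case $j=0$. If $j\ge1$, then $\kappa_j=0$, so $\dot\tau_j\le-\frac12$ on $\{y\ne0\}$. A component of this open set cannot be unbounded, since $\tau_j$ is bounded. It cannot be bounded either, since $\tau_j$ would vanish at both of its ends.
\end{proof}

We now define the \emph{standard spiral} $\sigma\colon\R\to\R^3$. On $[0,14]$ it is the polygonal curve through
\[
\sigma(0)=P,\quad \sigma(4)=12e_3,\quad \sigma(10)=6e_1,\quad \sigma(13)=3e_2,\quad \sigma(14)=P/8,
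\]
whose successive velocities are $g_1,g_2,g_3,g_1$. We extend it by $\sigma(16+s/8)=\sigma(16+s)/8$ for $s<0$, and by $\sigma=0$ on $[16,\infty)$. It winds to the origin along the boundary of the positive octant.

We call $(s_0,\rho)$ a \emph{$p$-frame} of a motion $y$ if the rescaling $Y$ of $y$ by $(s_0,\rho)$ satisfies
\[
Y^p=\sigma\ \text{ on }[-1,18],\qquad Y^{<p}=0\ \text{ on }[-1,1]\cup[16,18].
\]
The \emph{range} of the frame is the interval $s_0+\rho[-1,18]$. The next result, proved in Appendix~\ref{app:spirals}, says that a turn of the spiral in one block forces the whole tail of a spiral in the block below.

\begin{proposition}\label{prop:model}
Let $S$ have level $j\ge1$, and let $L\ge17$. There exist costless motions $(y,v)$ on $[0,L]$ with $y(0)=P^j$ and $y(L)=0$. Each of them has the following properties.
\begin{enumerate}[(a)]
\item The auxiliary coordinates vanish, $v\in[0,1]^S$ a.e., $y^j=\sigma$, and $y^{<j}=0$ on $[0,9]\cup[13.5,15]\cup[16,L]$. In particular, $(14,\frac18)$ is a $j$-frame.
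\item If $j\ge2$, there is a $(j-1)$-frame whose range is contained in $(8,10)$ or in $(13,13.75)$.
\end{enumerate}
\end{proposition}

\section{Hamiltonian Formulation}\label{sec:ham}

Throughout this section, Assumption~\ref{hyp} holds and $\ep$ is sufficiently small.

\subsection{The Maximum Principle for Approximate Minimizers}

Let $\cV$ be the set of measurable maps $v\colon[0,T]\to[-\Lambda,\Lambda]^m$, with the $L^1$ distance. Let $E(v)$ be the final point of the trajectory that starts at $q_0$ with control $v$. The functional $J$ is $C$-Lipschitz on $\cV$. Let $\wh v\in\cV$ be the control of a motion given by Proposition~\ref{prop:model} for $S=\cI$ and $L=T$, completed by $\wh v_\alpha=0$ for $\alpha>4k$.

\begin{lemma}\label{lem:correct}
For every $v\in\cV$ there is an admissible control $v'$ with $\|v'-v\|_1\le C|E(v)-q_f|$.
\end{lemma}

\begin{proof}
We use the Lyusternik--Graves iteration. The endpoint map $\wh E$ of the reference problem is affine. By Gronwall's lemma, $E-\wh E$ is bounded by $C\ep$ and is $C\ep$-Lipschitz. The linear system \eqref{eq:ref}--\eqref{eq:z} is controllable, because $B$ is invertible and the eigenvalues in \eqref{eq:z} are distinct. Since $\wh E(\wh v)=0$ and $|\wh v_\alpha|\le1<\Lambda$, the set $\wh E(\cV)$ contains a closed ball of some radius $2b>0$ centered at $0$.

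Suppose that $\Delta=q_f-E(v)\neq0$. As $\wh E(v)+\Delta=O(\ep)$, there is $v''\in\cV$ with $\wh E(v'')=\wh E(v)+\Delta+b\Delta/|\Delta|$. The control
\[
v^+=v+\frac{|\Delta|}{|\Delta|+b}\,(v''-v)\in\cV
\]
satisfies $\wh E(v^+)=\wh E(v)+\Delta$ and $\|v^+-v\|_1\le C|\Delta|$. Hence $|q_f-E(v^+)|\le C\ep|\Delta|\le|\Delta|/2$. Iterating, we obtain a Cauchy sequence, whose limit is the required $v'$.
\end{proof}

Thus admissible controls exist. Optimal controls exist too, by weak compactness, since the dynamics is affine and the running cost is convex in $u$.

To treat optimal and nearly optimal controls together, let $0\le\vt\le\ep^3$. We call an admissible control $u$ a \emph{$\vt$-minimizer} if $J(u)\le J(v)+\vt\|v-u\|_1$ for all admissible $v$. In the rest of the section, $u$ is a $\vt$-minimizer and $\xi=(x,z)$ is its trajectory. By Lemma~\ref{lem:correct},
\begin{equation}\label{eq:pen}
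J(u)\le J(v)+\vt\|v-u\|_1+C|E(v)-q_f|\qquad\forall v\in\cV .
\end{equation}
Taking $v=\wh v$, we get
\begin{equation}\label{eq:small}
\int_0^T\sum_{\alpha=1}^m|u_\alpha\psi_\alpha(\xi)|\,dt\le C\ep .
\end{equation}

By \eqref{eq:pen}, $u$ solves a problem with free final point and Lipschitz running and terminal costs. Its Hamiltonian is
\[
\mathfrak h(t,q,\lambda,v)=\Big\langle\lambda,f_0(q)+\sum_\alpha v_\alpha f_\alpha(q)\Big\rangle-\varphi(t,q)-\sum_\alpha\big(|v_\alpha\psi_\alpha(q)|+\vt|v_\alpha-u_\alpha(t)|\big).
\]
We apply the nonsmooth Maximum Principle \cite[Theorem 22.26]{Clarke}, which holds in normal form because the final point is free. It yields an absolutely continuous $\lambda$ with $|\lambda(T)|\le C$ and the following properties for a.e.\ $t$: the vector $-\dot\lambda(t)$ belongs to the generalized gradient of $\mathfrak h(t,\cdot,\lambda(t),u(t))$ at $\xi(t)$, and $u(t)$ maximizes $\mathfrak h(t,\xi(t),\lambda(t),\cdot)$ on $[-\Lambda,\Lambda]^m$.

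It follows that $\lambda$ and $\dot\lambda$ are bounded by $C$. By Assumption~\ref{hyp}, the \emph{switching functions} $h_\alpha=\langle\lambda,f_\alpha(\xi)\rangle$ satisfy
\begin{equation}\label{eq:adj}
\dot h_\cI=B^{\top}w+O(\ep),\qquad |w_\alpha|\le|u_\alpha|,\qquad |w_\alpha|=|u_\alpha|\ \text{ if }x_\alpha\ne0,
\end{equation}
for some measurable $w\colon[0,T]\to\R^{\cI}$. The maximum condition gives, a.e.,
\begin{equation}\label{eq:max}
|h_\alpha|<|\psi_\alpha(\xi)|-\vt\ \Rightarrow\ u_\alpha=0,\qquad
|h_\alpha|>|\psi_\alpha(\xi)|+\vt\ \Rightarrow\ u_\alpha=\Lambda\operatorname{sgn}h_\alpha .
\end{equation}

We say that $u$ is \emph{supported by $S$} on an interval if $u_\alpha=0$ a.e.\ on it for every $\alpha\in\{1,\dots,m\}\setminus S$.

\begin{lemma}\label{lem:extra}
The control $u$ is supported by $\cI$ on $[0,18]$.
\end{lemma}

\begin{proof}
Let $\alpha>4k$. Suppose that $|h_\alpha|>2$ at some time. Since $h_\alpha$ is $C$-Lipschitz, \eqref{eq:max} gives $|u_\alpha|=\Lambda$ on an interval of length $1/C$, which contradicts \eqref{eq:small}. So $|h_\alpha|\le2$. The adjoint equation for the $z$ variables gives $h_\alpha(t)=\chi(T-t)+O(\ep)$, with $\chi$ as in \eqref{eq:T}. Hence $|h_\alpha|\le\frac12+O(\ep)$ on $[0,18]$, and \eqref{eq:max} applies.
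\end{proof}

\subsection{Sliding on the Zero Set of the Weights}

The next lemma compares $u$ with solutions of the $S$-system. Near $x_S=0$, the cost on a short interval is quadratic in its length. The point of the lemma is that the error due to the perturbation is quadratic as well, with a small coefficient.

\begin{lemma}\label{lem:compare}
Let $u$ be supported by $S$ on $W=[t_1,t_2]$. Let $(y,v)$ solve the $S$-system on $W$, with $|v_\alpha|\le(1+\Lambda)/2$ and with $y=x_S$ at $t_1$ and $t_2$. Then
\[
\int_W\sum_{\alpha\in S}|u_\alpha x_\alpha|\,dt\le\int_W\sum_{\alpha\in S}|v_\alpha y_\alpha|\,dt+C\ep|W|\big(|W|+\max_W|y|\big)+C\vt|W| .
\]
\end{lemma}

\begin{proof}
On $W$ we have $\dot x_S=a_S+B_{SS}u_S+O(\ep)$. Since $B_{SS}$ is invertible, the mean value $c$ of $u_S-v$ over $W$ is $O(\ep)$. Let $\tilde u\in\cV$ be obtained from $u$ by replacing $u_S$ with $v+c$ on $W$, and let $\tilde\xi=(\tilde x,\tilde z)$ be its trajectory. On $W$,
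\[
\tilde\xi-\xi=O(|W|),\qquad \tilde z-z=O(\ep|W|),\qquad \tilde x_S-y=O(\ep|W|).
\]
The reference drift depends only on $z$, and the other reference fields are constant. So $f_0(\tilde\xi)-f_0(\xi)=O(\ep|W|)$ on $W$ and, for $\alpha\ge1$, both $f_\alpha(\tilde\xi)$ and $f_\alpha(\xi)$ equal $f_\alpha(\xi(t_1))+O(\ep|W|)$. Since $\int_W\tilde u=\int_Wu$, we obtain $\tilde\xi(t_2)-\xi(t_2)=O(\ep|W|^2)$.

This estimate persists on $[t_2,T]$. Therefore the final point, the cost on $[t_2,T]$ and the integral of $\varphi$ over $W$ all change by $O(\ep|W|^2)$. Inequality \eqref{eq:pen}, applied to $\tilde u$, gives the claim.
\end{proof}

We shall repeatedly use the following compactness property. Let $X_N$ be locally uniformly bounded curves with $\dot X_N=a_S+B_{SS}U_N+O(\ep_N)$, where $U_N\in[-\Lambda,\Lambda]^S$ and $\ep_N\to0$. Along a subsequence, $X_N\to y$ locally uniformly and $U_N\to v$ weakly$^*$, and $(y,v)$ solves the $S$-system. On every compact interval,
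\begin{equation}\label{eq:lsc}
\int\sum_\alpha|v_\alpha y_\alpha|\le\liminf_{N}\int\sum_\alpha|U_{N,\alpha}X_{N,\alpha}| .
\end{equation}

\begin{proposition}\label{prop:slide}
There is $\delta\in(0,1)$ such that the following holds for all small $\ep$. If $u$ is supported by $S$ on $[t-d,t+d]\subset[0,T]$, $d>0$, and $|x_S|\le\delta d$ on this interval, then $|x_S(t)|\le\vt/\ep$. In particular, $x_S(t)=0$ if $u$ is optimal.
\end{proposition}

\begin{proof}
We start with an estimate on a subinterval $W$. There is a constant $C_0$ such that, if $|x_S|\le A$ at both ends of $W$ and $|W|\ge2C_0A$, then
\begin{equation}\label{eq:cacc}
\int_W\sum_{\alpha\in S}|u_\alpha x_\alpha|\,dt\le C\big(A^2+\ep|W|^2+\vt|W|\big).
\end{equation}
To see this, apply Lemma~\ref{lem:compare} to the curve that goes affinely to $0$ in time $C_0A$, stays there, and reaches its final value affinely in time $C_0A$. For large $C_0$ its control is close to $\bar v^S$, so it satisfies the required bound.

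It suffices to prove the following claim: if in addition $d\ge\vt/\ep$, then $|x_S|\le\delta d/2$ on $[t-d/2,t+d/2]$. Indeed, we can then halve $d$ until $d<\vt/\ep$, or indefinitely if $\vt=0$.

Suppose that no $\delta$ makes the claim true for all small $\ep$. Then for each $N\ge2$ there is a counterexample with $\delta=1/N$ and $\ep\le N^{-2}$, and we may assume that $S$ is fixed. Choose $t'\in[t-d/2,t+d/2]$ with $|x_S(t')|>d/(2N)$, and let $(X_N,U_N)$ be the rescaling of $(x_S,u_S)$ by $(t',d/N)$. Then $|X_N|\le1$ on $[-N/2,N/2]$ and $|X_N(0)|>\frac12$. Since $\vt\le\ep d$, for $C_0\le R\le N/2$ inequality \eqref{eq:cacc} gives
\[
\int_{-R}^R\sum_\alpha|U_{N,\alpha}X_{N,\alpha}|\le C\Big(\max_\pm|X_N(\pm R)|^2+\frac{R^2}{N^2}+\frac RN\Big).
\]
In the limit we obtain a solution $(y,v)$ of the $S$-system on $\R$, with $|y|\le1$, $|y(0)|\ge\frac12$ and
\begin{equation}\label{eq:limit}
\int_{-R}^R\sum_\alpha|v_\alpha y_\alpha|\le C\max_\pm|y(\pm R)|^2\qquad\forall R\ge C_0 .
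\end{equation}
In particular, its total cost is finite. By \eqref{eq:lsc}, every limit of translates $y(s+\cdot)$, $s\to\pm\infty$, is a bounded costless motion, hence zero by Lemma~\ref{lem:isolated}. So $y(s)\to0$ as $s\to\pm\infty$. Now \eqref{eq:limit} shows that $y$ itself is costless. This contradicts Lemma~\ref{lem:isolated}.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{th:main}
Let $k\ge1$ and $n,m\ge4k+1$. There are an open neighborhood $\cO$ of the reference problem and constants $c,\eta_0>0$ such that every problem \eqref{eq:problem} in $\cO$ has the following properties.
\begin{enumerate}[(i)]
\item Optimal controls exist, and each of them has a Fuller time of order at least $k$.
\item If $0<\eta\le\eta_0$ and $v$ is an admissible control with $J(v)\le\min J+\eta$, then the component $v^1_1$ has total variation at least $c\,(\log(1/\eta))^k$.
\end{enumerate}
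\end{theorem}

The proof rests on a configuration that reproduces itself at smaller scales.

\begin{definition}
Let Assumption~\ref{hyp} hold, and let $u$ be a $\vt$-minimizer. An interval $W=t_0+\rho[0,17]\subset[0,T]$, given with its parameters $t_0$ and $\rho\ne0$, is a \emph{window of level $j\ge1$} if there is a set $S$ of level $j$ such that $u$ is supported by $S$ on $W$, and the rescaling $X$ of $x_S$ by $(t_0,\rho)$ satisfies
\[
|X(0)-P^j|\le\ep,\qquad |X(17)|\le\ep .
\]
The \emph{size} of the window is $|\rho|$, and its \emph{head} is $t_0+\rho[0,8]$.
\end{definition}

\begin{theorem}\label{th:window}
Let Assumption~\ref{hyp} hold with $\ep$ sufficiently small, and let $u$ be a $\vt$-minimizer, $0\le\vt\le\ep^3$. Then $[0,17]$ is a window of level $k$ and size $1$. Moreover, let $W=t_0+\rho[0,17]$ be any window of level $j$ with $|\rho|\ge\vt/\ep^3$. Then:
\begin{enumerate}[(a)]
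\item $W$ contains a window $W'$ of level $j$, disjoint from the head of $W$, with size between $\ep|\rho|$ and $|\rho|/4$;
\item if $j\ge2$, $W$ contains a window $W''$ of level $j-1$, disjoint from $W'$ and from the head of $W$, with size at least $\ep|\rho|$;
\item the mean value of $u^j_1$ is at least $\frac34$ on $t_0+\rho[1,2]$, and is zero on $t_0+\rho[5,6]$;
\item if $\vt=0$, the head of $W$ meets $\Sigma^{(0)}(u)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\ep\le\frac12$ for which Theorem~\ref{th:window} and the results of Section~\ref{sec:ham} hold. Let $\cO$ be the corresponding neighborhood from Remark~\ref{rem:normal}.

(i) Existence was shown after Lemma~\ref{lem:correct}. Let $u$ be optimal. We take $\vt=0$, so Theorem~\ref{th:window} applies to windows of any size. We show by induction on $j$ that every window $W$ of level $j$ meets $\Sigma^{(j)}(u)$.

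Set $W_0=W$ and $W_{l+1}=W_l'$. These compact intervals shrink to a point $t^*$. Each set $W_l\setminus W_{l+1}$ meets $\Sigma^{(j-1)}(u)$: this follows from (d) if $j=1$, and from (b) and the induction hypothesis if $j\ge2$. Hence $t^*\in\Sigma^{(j)}(u)$. Taking $W=[0,17]$ proves (i).

(ii) Let $\eta\le\ep^6$ and $\vt=\sqrt\eta$. The admissible controls form a complete metric space, on which $J$ is continuous. Since $J(v)\le\min J+\vt^2$, Ekeland's principle \cite{Ekeland} gives a $\vt$-minimizer $u$ with $\|u-v\|_1\le\vt$.

Let $N\ge0$ be the largest integer such that $\ep^N\ge\vt/\ep^3$. Starting from $[0,17]$, perform at most $N$ operations $W\mapsto W'$ or $W\mapsto W''$, exactly $k-1$ of which are of the second kind. All the windows so obtained have size at least $\ep^N$, so Theorem~\ref{th:window} applies to each of them. We end up with
\[
\sum_{l=0}^N\binom l{k-1}=\binom{N+1}{k}
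\]
windows of level $1$. Their heads are pairwise disjoint, by (a) and (b).

On the two intervals in (c), the mean values of $v^1_1$ and $u^1_1$ differ by at most $\vt/|\rho|\le\ep^3\le\frac18$. So $v^1_1$ has variation at least $\frac12$ on each of these heads. Since
\[
N+1>\frac{\log(1/\eta)}{2\log(1/\ep)}-3,
\]
claim (ii) follows for suitable $c$ and $\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:window}]
Consider any sequence of problems and $\vt$-minimizers with $\ep\to0$. By \eqref{eq:small} and \eqref{eq:lsc}, along a subsequence $x$ converges uniformly to a costless motion on $[0,T]$ from $P^k$ to $0$. By Proposition~\ref{prop:model}, this motion vanishes on $[16,18]$. Lemma~\ref{lem:extra} and Proposition~\ref{prop:slide} then give $|x(17)|\le\vt/\ep\le\ep$ eventually. Hence $[0,17]$ is a window for all small $\ep$.

Now take any sequence of problems, $\vt$-minimizers and windows as in the statement, with $\ep\to0$. It suffices to show that (a)--(d) hold eventually along a subsequence. We omit the index of the sequence, and we assume that $S$ and the sign of $\rho$ are fixed. Let $X$ and $H$ be the rescalings by $(t_0,\rho)$ of the curves $x_S$ and $h_S$. Put $U(s)=u_S(t_0+\rho s)$ and $\Omega(s)=w_S(t_0+\rho s)$. On $[0,17]$,
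\begin{equation}\label{eq:XH}
\dot X=a_S+B_{SS}U+O(\ep),\qquad \dot H=B_{SS}^\top\Omega+O(\ep).
\end{equation}

\emph{Step 1: the limit is costless.}
Take a motion given by Proposition~\ref{prop:model} with $L=17$, and add to it an affine function of size $O(\ep)$ so that it has the same endpoints as $X$. Its control changes by $O(\ep)$. After rescaling, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:energy}
\int_0^{17}\sum_{\alpha\in S}|U_\alpha X_\alpha|\,ds\le C\ep+C\vt/|\rho|\le C\ep .
\end{equation}
So, along a subsequence, $(X,U)$ converges to a costless motion $(y,v)$ from $P^j$ to $0$. Proposition~\ref{prop:model} applies to it.

\emph{Step 2: $H$ tends to zero.}
Suppose that $|H_\alpha|>|X_\alpha|+\vt/|\rho|$ on a fixed interval along a subsequence. By \eqref{eq:max}, $U_\alpha$ is then constantly $\Lambda$ or constantly $-\Lambda$ there. This is impossible, since $v_\alpha\in[0,1]$.

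The functions $H$ are equi-Lipschitz, so they are bounded. Along a subsequence they converge uniformly to some $\bar H$, and the same observation gives $|\bar H_\alpha|\le|y_\alpha|$. We may also assume that $\Omega\to\bar\Omega$ weakly$^*$. By \eqref{eq:adj} and \eqref{eq:energy}, $\bar\Omega_\alpha y_\alpha=0$ a.e.

At a given time, let $Z$ be the set of zero coordinates of $y$. Then $\bar H_Z=0$, and $\bar\Omega$ vanishes outside $Z$. Hence
\[
0=\frac{d\bar H_Z}{ds}=B_{ZZ}^\top\bar\Omega_Z\qquad\text{a.e.}
\]
By Lemma~\ref{lem:modes}(b), $\bar\Omega=0$. So $\bar H$ is constant, and it vanishes because $y(17)=0$.

Together with \eqref{eq:max} and Proposition~\ref{prop:slide}, this has two consequences for a compact interval $I\subset[0,17]$.
\begin{itemize}
\item[(P1)] If $y_\alpha$ has no zero in $I$, then eventually $U_\alpha=0$ a.e.\ on $I$.
\item[(P2)] Suppose that the set of zero coordinates of $y$ is a fixed set $S'$ throughout $I$, and that $S'$ has a level. Then, on any compact subset of the interior of $I$, eventually $|X_{S'}|\le\vt/(\ep|\rho|)\le\ep^2$.
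\end{itemize}

\emph{Step 3: frames of $y$ give windows.}
Let $(s_0,\rho_0)$ be one of the frames in Proposition~\ref{prop:model}; it is a $p$-frame with $p=j$ or $p=j-1$. If $p=j$, put $S'=S$. If $p=j-1$, then on the range of the frame $y^j$ stays in mode $1$ or stays in mode $2$, with two positive coordinates; let $S'$ be obtained from $S$ by removing these two indices. In both cases $S'$ has level $p$, and by (P1) the control is eventually supported by $S'$ on the range.

The set $S''=S'\setminus\{(p,2),(p,3)\}$ has level $p-1$. The set of zero coordinates of $y$ is $S''$ on $s_0+\rho_0[-1,1]$, and is $S'$ on $s_0+\rho_0[16,18]$. Since $\sigma_2-\sigma_3$ changes sign at $0$, there are times $s_1\to s_0$ at which $X^p_2(s_1)=X^p_3(s_1)$. Call this common value $8\rho_1$; then $\rho_1\to\rho_0\neq0$. By (P2), eventually
\[
|X_{S'}(s_1)-\rho_1P^p|\le\ep^2\le\ep|\rho_1|,\qquad |X_{S'}(s_1+17\rho_1)|\le\ep^2\le\ep|\rho_1| .
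\]
Thus the parameters $(t_0+\rho s_1,\rho\rho_1)$ define a window of level $p$. In the variable $s$, it eventually lies in the range of the frame. The interval $[0,8]$ and the ranges of the frames are pairwise disjoint, so (a) and (b) follow.

\emph{Step 4: the head.}
We have $v^j_1=1$ on $[1,2]$ and $y^j_1>0$ on $[5,6]$. So (c) follows from weak convergence and (P1).

To prove (d), let $\vt=0$. Put $S'=S\setminus\{(j,2),(j,3)\}$, and let $\bar v$ be $\bar v^{S'}$ extended by zero. By (P1), (P2) and \eqref{eq:XH}, $U=\bar v+O(\ep)$ on $[1,2]$, whereas $|U-\bar v|\ge1$ on $[5,6]$.

Suppose that the head does not meet $\Sigma^{(0)}(u)$, so that $U$ may be taken continuous on $[0,8]$. Fix a small $\gamma>0$, independent of $\ep$. Eventually $\ep\le\gamma$, and there is an open interval on which
\begin{equation}\label{eq:gap}
\gamma/2<|U-\bar v|<\gamma .
\end{equation}
We work on this interval. There $|U_\alpha|<\Lambda$ for all $\alpha$, so $|H_\alpha|\le|X_\alpha|$ by \eqref{eq:max}. Moreover, $\dot X_{S'}=O(\gamma)$ and $(\dot X^j_2,\dot X^j_3)=(-2,1)+O(\gamma)$.

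For $\alpha\in S'$ we have $U_\alpha\ge\frac1{10}$. Hence $|H_\alpha|=|X_\alpha|$, and $\dot H_\alpha=O(\gamma)$. For the two other indices, $|\Omega_\alpha|\le|U_\alpha|\le\gamma$. Since $B_{S'S'}$ is invertible, \eqref{eq:XH} gives $\Omega=O(\gamma)$ and $\dot H=O(\gamma)$.

For $\alpha\in S'$ we therefore have $|\Omega_\alpha|<|U_\alpha|$, so $X_{S'}=0$ by \eqref{eq:adj}. For the two other indices, $|\dot X_\alpha|>|\dot H_\alpha|$ a.e., so $|H_\alpha|=|X_\alpha|$ only on a null set, and $U_\alpha=0$ by \eqref{eq:max}. Now \eqref{eq:XH} gives $U=\bar v+O(\ep)$, which contradicts \eqref{eq:gap}.
\end{proof}

\begin{remark}
The neighborhood $\cO$ restricts the data only on the ball $\cB$. Through a chart, Theorem~\ref{th:main} therefore gives an open set of problems on any $n$-dimensional manifold. Since the reference problem has $\varphi=0$, the theorem also holds within the class of costs $\int\sum|u_\alpha\psi_\alpha|$. In that class the optimal cost is positive on a nonempty open subset of $\cO$. Indeed, take the reference data with $q_f=(0,z_f)$, where $z_f\ne0$ is small. For this problem and all nearby ones, the inputs $\alpha>4k$ must be used.
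\end{remark}

\begin{remark}
For generic $\varphi$ the optimal trajectory is unique, by an argument that goes back to Ma\~n\'e \cite{Mane}. With the other data fixed, $\min J$ is a concave continuous function of $\varphi\in C^2([0,T]\times\cB)$. By Mazur's theorem \cite[Theorem 1.20]{Phelps}, such a function on a separable Banach space is G\^ateaux differentiable on a residual set. At a point of differentiability, the derivative in any direction $\phi$ equals $\int_0^T\phi(t,\xi(t))\,dt$ for every optimal $\xi$. This determines $\xi$.
\end{remark}

\section{An Example}\label{sec:example}

Take $k=2$ and $n=m=9$. We describe the minimizer of the reference problem constructed in Appendix~\ref{app:spirals}.

The second block follows $\sigma$, and switches at the times $16-24\cdot2^{-l}$, $l\ge1$. It is in mode $3$ on the intervals $[16-6\cdot8^{-N},t_N]$, where $t_N=16-3\cdot8^{-N}$ and $N\ge0$. On each of them the first block is pushed from $0$ to $\rho_NP$, with $\rho_N=3\omega\,8^{-N-1}$. It then returns to rest along a spiral, switching at the times
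\[
t_N+\rho_N(16-24\cdot2^{-l}),\qquad l\ge1 .
\]
Therefore
\[
\Sigma^{(1)}=\{16-2.94\cdot8^{-N}: N\ge0\}\cup\{16\},\qquad \Sigma^{(2)}=\{16\}.
\]

This minimizer is not unique. For any $\mu\in[0,1]$, the first block may anticipate the push by spiralling out from $0$ to $-\mu\rho_NP$; the push then takes it to $(1-\mu)\rho_NP$. For $\mu=1$ there is no chattering after the push, but there is chattering before it. This is why windows with $\rho<0$ are needed.

For general $k$, the same construction gives an optimal control $\wh v$ that is locally constant outside $\Sigma^{(0)}$. This set consists of the switching times of $\sigma$, the point $16$, and a copy, contracted by $\rho_N$ and placed at $t_N$, of the corresponding set for $k-1$, for each $N$. By induction $\Sigma^{(k)}=\{16\}$. So the order in Theorem~\ref{th:main}(i) cannot be increased on $\cO$.

The exponent in (ii) cannot be increased either. For small $\eta$, all but $O(\log(1/\eta))$ of these times and copies lie in $[16-\eta,16]$. By induction, $\Sigma^{(0)}$ is covered by $O((\log(1/\eta))^k)$ intervals of length $\eta$. Divide $[0,T]$ into equal intervals of length between $\eta/2$ and $\eta$, and replace $\wh v$ on each of them by its mean value. The new control is admissible and piecewise constant, with $O((\log(1/\eta))^k)$ jumps. Wherever its $\alpha$-th component is nonzero, $x_\alpha=O(\eta)$. Hence its cost is $O(\eta)$.

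\section{Conclusions}

For generalized $L^1$ problems with several inputs, the order of stable optimal chattering grows at least linearly with $\min(n,m)$. The stability holds with respect to all the data, including the endpoints, and the conclusion concerns all minimizers. The source of the phenomenon is that minimizers slide exactly on intersections of the zero sets of the weights, and keep doing so after perturbation.

We have not proved an upper bound on the order for generic problems, and we do not claim that the threshold $4k+1$ is optimal. Two cases of interest remain open. One is the single-input problem of \cite{CP1}. The other is the absolute work of a mechanical system, for which the matrix $(\langle d\psi_\alpha,f_\beta\rangle)$ is symmetric, unlike our $B$.

\appendix
\section*{Appendices}

\section{The Modes of a Costless Motion}\label{app:modes}

We prove Lemma~\ref{lem:modes}. For a given $l$ we drop the block index and put $G=2v_1+v_2+v_3-\kappa$.

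(a) Where a guard is nonzero, its control vanishes and its derivative is $G-6\le5\Lambda-6<0$. Any other auxiliary coordinate satisfies $\dot y_i=2-2v_i$, so its derivative is $2$ where it is nonzero. Thus each auxiliary coordinate is monotone, with speed bounded away from zero outside its zero set. Both claims follow.

(b) Since the guard vanishes identically,
\begin{equation}\label{eq:guard}
G=6-5v_0\ge6-5\Lambda>\tfrac45 .
\end{equation}
Equations \eqref{eq:ref} give the identities
\begin{equation}\label{eq:ident}
2\dot y_{i+1}-\dot y_{i+2}=7\big(\beta_i(\kappa)-v_i\big),\qquad i=1,2,3,
\end{equation}
where
\[
\beta(\kappa)=\tfrac17\big(2+(5+\omega)\kappa,\ \ 2-2(1-\omega)\kappa,\ \ 2-(2+\omega)\kappa\big).
\]
For $\kappa\in[0,\frac27]$ we have $\beta(\kappa)\in[\frac15,\frac12]^3$ and $\beta_3(\kappa)\le\frac27$. Moreover, $\beta(1)=(1+\frac\omega7,\frac{2\omega}7,-\frac\omega7)$.

We argue by downward induction on $l$, starting from $\kappa_j=0$. Assume that $\kappa\in\{0\}\cup[\frac15,\frac27]\cup\{1\}$. At a.e.\ time, the nonzero coordinates have zero control and the zero coordinates have zero derivative. The possible cases are as follows.
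\begin{itemize}
\item No coordinate of the block vanishes. Then $G=-\kappa$, against \eqref{eq:guard}.
\item Only $y_1$ vanishes. Then $v_1=1$, and we are in mode $1$.
\item Only $y_2$ vanishes. Then $v_2=1+(1+\omega/2)\kappa$, and $v_2\le\Lambda$ forces $\kappa=0$. This is mode $2$.
\item Only $y_3$ vanishes. Then $v_3=1-(1-\omega)\kappa/2$, so $G\le1-\kappa$, and \eqref{eq:guard} forces $\kappa=0$. This is mode $3$.
\item Exactly one coordinate $y_i$ is nonzero. Then \eqref{eq:ident} gives $\beta_i(\kappa)=v_i=0$, which is false.
\item The block vanishes. Then its control is $\beta(\kappa)$, and $\kappa\ne1$ because $1+\omega/7>\Lambda$. This is rest.
\end{itemize}
In each surviving case $v_3\in\{0\}\cup[\frac15,\frac27]\cup\{1\}$, which continues the induction.

In modes $1,2,3$ and at rest, $G$ equals $2-\kappa$, $1$, $1$ and $(8-(1-3\omega)\kappa)/7$, respectively. For $l>j$ the only available input of the block equals $1$, and $G\in\{1,2\}$. So always $G\in[1,2]$ and $v_0=(6-G)/5\in[\frac45,1]$. This proves the bounds on $v_Z$. The same control values prove (c).

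Finally, order the blocks from $k$ down to $1$, followed by the guards. Then $B_{ZZ}$ is block triangular. Each diagonal block is $-2$, $5$, or the $3\times3$ matrix of the coefficients of $u^l$ in $\dot x^l$, whose determinant is $-49$. So $B_{ZZ}$ is invertible. \qed

\section{The Nested Spirals}\label{app:spirals}

We prove Proposition~\ref{prop:model}. The first lemma describes a block while $\kappa=0$.

\begin{lemma}\label{lem:block}
Let $y\colon[s_1,s_2]\to\R^3$ be Lipschitz. Assume that at a.e.\ time either $y=0$, or exactly one coordinate $y_i$ vanishes and $\dot y=g_i$. Assume also that $y_1(s_1)=0$, $y(s_1)\notin\R g_1$ and $y(s_2)=0$. Then there is $s_3\in[s_1,s_2)$ such that $\dot y=g_1$ on $(s_1,s_3)$, $y(s_3)\ne0$, and
\[
y(s)=\rho\,\sigma\big((s-s_0)/\rho\big)\quad\text{on }[s_3,s_2]
\]
for some $s_0\in\R$, $\rho>0$. If $y(s_1)$ has no negative coordinate, we can take $s_3=s_1$.
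\end{lemma}

\begin{proof}
The function $\tau=y_1+y_2+y_3$ has derivative $-1$ on $\{y\neq0\}$ and $0$ elsewhere, and $\tau(s_2)=0$. So $\tau>0$ before the first zero $s^*$ of $y$, and $y=0$ after it.

By continuity, $y$ stays in the union of the coordinate planes. Near a time at which $y_i=y_{i+1}=0\ne y_{i+2}$, only the velocities $g_i$ and $g_{i+1}$ occur, and for both the derivative of $2y_i-y_{i+1}$ is $2$. So on $[s_1,s^*)$ the curve is polygonal and meets the axes at isolated times.

The quadrant $Q_i=\{y_i=0,\ y_{i+1}<0<y_{i+2}\}$ cannot be left with velocity $g_i$, so $y$ never visits it. From a positive multiple of $e_{i+1}$, the velocity $g_{i+2}$ leads into $Q_{i+2}$. Hence $y$ must leave with velocity $g_i$, as $\sigma$ does. Thus, once $y$ is at a nonzero point of the boundary of the positive octant, it follows a rescaling of $\sigma$.

Since $\tau(s_1)>0$ and $y(s_1)\notin Q_1$, the only other possibility at time $s_1$ is $y_3<0<y_2$. Then $y$ moves with velocity $g_1$ until it meets an axis. The meeting point is not the origin, because $y(s_1)\notin\R g_1$. As $\tau>0$ there, it belongs to the positive octant.
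\end{proof}

The velocity of $\sigma$ is $g_3$ exactly on the intervals $D_\nu$, $\nu\in\mathbb Z$, where
\[
D_\nu=[16-6\cdot8^\nu,\ 16-3\cdot8^\nu]\ \subset\ D'_\nu=\big(16-7\cdot8^\nu,\ 16-\tfrac52\,8^\nu\big).
\]
Put $D=\bigcup D_\nu$ and $D'=\bigcup D'_\nu$. The set $D'$ is disjoint from $[-1,9]\cup[13.5,15]\cup[16,\infty)$.

\begin{lemma}\label{lem:short}
Let $S$ have level $j$, and let $y$ be a costless motion on a compact interval, with zero auxiliary coordinates. Let $1\le p\le j$, and assume that $y^{<p}$ vanishes at both ends. Let $K$ be a measurable set containing almost all the times at which block $p$ is in mode $3$. Then every component $I$ of $\{y^{<p}\ne0\}$ satisfies
\begin{equation}\label{eq:short}
|I\setminus K|\le4\omega|I\cap K| .
\end{equation}
If we can take $K=D$, then $y^{<p}=0$ outside $D'$.
\end{lemma}

\begin{proof}
For $p=1$ there is nothing to prove. Otherwise $\tau_{p-1}$ vanishes at both ends of $I$, and integrating \eqref{eq:clock} gives \eqref{eq:short}.

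Let $K=D$. By \eqref{eq:short}, $I$ meets $D$; let $\nu$ be the largest index such that $I$ meets $D_\nu$. Then $|I\cap D|<4\cdot8^\nu$, so $|I\setminus D|<16\omega\,8^\nu<8^\nu/2$. The two components of $D'_\nu\setminus D_\nu$ are disjoint from $D$ and have length at least $8^\nu/2$. Hence $I\subset D'_\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
\emph{Existence.} We use Lemma~\ref{lem:modes}(c) and induction on $j$. Keep the auxiliary coordinates at zero and let $y^j=\sigma$. This settles the case $j=1$.

Let $j\ge2$. On each $D_\nu$ with $\nu\le0$, let block $j-1$ move in mode $1$ with velocity $r$, while the blocks below it rest. It goes from $0$ to $\rho P$, where $\rho=3\omega\,8^{\nu-1}$. After $D_\nu$, block $j$ stays in mode $1$ for a time $\frac32\,8^\nu>17\rho$. During this time we bring $y^{<j}$ back to $0$ by a motion of level $j-1$ on $[0,17]$, contracted by the factor $\rho$. At all other times $y^{<j}$ rests. The resulting curve is Lipschitz, and it is a costless motion.

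\emph{Property (a).} By Lemma~\ref{lem:modes}, the auxiliary coordinates vanish and $v\in[0,1]^S$. Since $\kappa_j=0$ and $y^j(0)=P$, Lemma~\ref{lem:block} gives $y^j=\sigma$. Lemma~\ref{lem:short}, with $p=j$ and $K=D$, gives the claim on $y^{<j}$.

\emph{Property (b).} On $[10,13]$ we have $\kappa_{j-1}=1$, so block $j-1$ is in mode $1$ with velocity $r$. Apply \eqref{eq:short} on $[9,13.5]$, with $p=j-1$ and $K=[9,10]\cup[13,13.5]$. It shows that no component of $\{y^{<j-1}\ne0\}$ contains $[10,13]$. So $y^{<j-1}(\bar s)=0$ for some $\bar s\in[10,13]$. Moreover,
\[
y^{j-1}(13)-y^{j-1}(10)=3r\notin\R g_1 ,
\]
so at least one of $y^{j-1}(13)$ and $y^{j-1}(10)$ lies outside $\R g_1$.

Suppose that $y^{j-1}(13)\notin\R g_1$. On $[13,14]$ we have $\kappa_{j-1}=0$, so Lemma~\ref{lem:block} applies to $y^{j-1}$ and provides $s_3,s_0,\rho$. By (a), the arrival time $s^*=s_0+16\rho$ belongs to $(s_3,13.5]$. By the self-similarity of $\sigma$, we may divide $\rho$ by any power of $8$ while keeping $s^*$ fixed. We can thus arrange that
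\[
s_0+\rho[-1,18]\subset(s_3,13.75).
\]
Now rescale $y|_{[\bar s,14]}$ by $(s_0,\rho)$. Block $j-1$ is in mode $1$ on $[\bar s,s_3]$ and follows the spiral afterwards, so after rescaling it is in mode $3$ only on $D$. Lemma~\ref{lem:short}, with $p=j-1$, shows that $(s_0,\rho)$ is a $(j-1)$-frame.

If instead $y^{j-1}(10)\notin\R g_1$, we apply the same argument to the costless motion $s\mapsto-y(-s)$, with $[-10,-8]$ in place of $[13,14]$. Here we use that $\kappa_{j-1}=0$ on $[8,10]$ and $y^{<j}=0$ on $[8,9]$. We obtain a $(j-1)$-frame of $y$ with $\rho<0$, whose range is contained in $(8,10)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CCC} Chen, Z., Caillau, J.-B., Chitour, Y.: $L^1$-minimization for mechanical systems. SIAM J. Control Optim. 54, 1245--1265 (2016)

\bibitem{Berret} Berret, B., Darlot, C., Jean, F., Pozzo, T., Papaxanthis, C., Gauthier, J.-P.: The inactivation principle: mathematical solutions minimizing the absolute work and biological implications for the planning of arm movements. PLoS Comput. Biol. 4, e1000194 (2008)

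\bibitem{CP1} Chittaro, F.C., Poggiolini, L.: Strong local optimality for generalized $L^1$ optimal control problems. J. Optim. Theory Appl. 180, 207--234 (2019). arXiv:1709.04266

\bibitem{CP2} Chittaro, F.C., Poggiolini, L.: Singular extremals in $L^1$-optimal control problems: sufficient optimality conditions. ESAIM Control Optim. Calc. Var. 26 (2020). arXiv:2101.11281

\bibitem{VM} Vossen, G., Maurer, H.: On $L^1$-minimization in optimal control and applications to robotics. Optimal Control Appl. Methods 27, 301--321 (2006)

\bibitem{ABM} Agrachev, A., Beschastnyi, I., Motta, M.: Singular extremals of optimal control problems with $L^1$ cost. arXiv:2511.21527 (2025)

\bibitem{AM} Agrachev, A., Motta, M.: Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434 (2026)

\bibitem{Agr} Agrachev, A.: Some open problems. In: Geometric Control Theory and Sub-Riemannian Geometry, pp. 1--13. Springer (2014)

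\bibitem{Fuller} Fuller, A.T.: Study of an optimum non-linear control system. J. Electronics Control 15, 63--71 (1963)

\bibitem{Kupka} Kupka, I.: The ubiquity of Fuller's phenomenon. In: Nonlinear Controllability and Optimal Control, pp. 313--350. Dekker (1990)

\bibitem{ZB} Zelikin, M.I., Borisov, V.F.: Theory of Chattering Control. Birkh\"auser (1994)

\bibitem{Suss} Sussmann, H.J.: A weak regularity theorem for real analytic optimal control problems. Rev. Mat. Iberoamericana 2, 307--317 (1986)

\bibitem{BS} Boarotto, F., Sigalotti, M.: Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 36, 327--346 (2019)

\bibitem{BCS} Boarotto, F., Chitour, Y., Sigalotti, M.: Fuller singularities for generic control-affine systems with an even number of controls. SIAM J. Control Optim. 58 (2020). arXiv:1909.01061

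\bibitem{CGPT} Caponigro, M., Ghezzi, R., Piccoli, B., Tr\'elat, E.: Regularization of chattering phenomena via bounded variation controls. IEEE Trans. Automat. Control 63, 2046--2060 (2018)

\bibitem{BEK} Bernard, A., El Kharroubi, A.: R\'egulations d\'eterministes et stochastiques dans le premier ``orthant'' de $\R^n$. Stochastics Stochastics Rep. 34, 149--167 (1991)

\bibitem{AsM} Asarin, E., Maler, O.: Achilles and the tortoise climbing up the arithmetical hierarchy. J. Comput. System Sci. 57, 389--398 (1998)

\bibitem{Clarke} Clarke, F.: Functional Analysis, Calculus of Variations and Optimal Control. Springer (2013)

\bibitem{Ekeland} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)

\bibitem{Mane} Ma\~n\'e, R.: Generic properties and problems of minimizing measures of Lagrangian systems. Nonlinearity 9, 273--310 (1996)

\bibitem{Phelps} Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics 1364. Springer (1993)

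\end{thebibliography}

\end{document}
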